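\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\mc{\mathcal}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\Large \bf A Short Convergence Proof for Anytime-Feasible Resource Allocation over Switching Undirected Networks with Quantized Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary convergence proof for the nonlinear resource allocation dynamics of Doostmohammadian et al. We assume strictly convex differentiable costs, the existence of an optimal allocation, a feasible initial state, and an undirected network with locally integrable weights. The proof freezes the gradient at a limit point of the trajectory. The resulting linear function cannot increase near that point, and the tangent-plane inequality then forces the whole trajectory to converge. Suppose further that the links of infinite total weight form a connected graph, of diameter $d$. Then the limit is optimal whenever gradients are exchanged through a strictly increasing map. For a fixed logarithmic quantizer of level $\rho$, the exact optimality claimed in the original theorem is false in general. We prove the corrected statement: each limiting marginal cost is within a factor $e^{d\rho}$ of the optimal multiplier. This factor cannot be reduced.
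\end{abstract}

\section{Introduction} \label{sec_intro}
In distributed resource allocation, $n\geq2$ agents divide a fixed total $K$ at the least overall cost,
\begin{equation} \label{eq_dra}
\min_{x\in\mathbb{R}^n}~F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=K.
\end{equation}
A natural method moves resource along each link toward the agent with the lower marginal cost. The total never changes, so the method is \textit{anytime feasible}. Its variants include linear iterations \cite{xiao}, Laplacian-gradient flows for economic dispatch \cite{cherukuri}, and gradient balancing over dynamic graphs \cite{doan}.

Doostmohammadian, Aghasi, Pirani, Nekouei, Khan, and Charalambous \cite{source} introduced a nonlinear variant with logarithmically quantized messages. Their main result \cite[Theorem~2]{source} asserts anytime feasibility and convergence to the optimum over switching networks that are connected only jointly in time. Its proof classifies the equilibria and then applies nonsmooth Lyapunov analysis and an invariance principle for differential inclusions. The same route is taken in \cite{nodes}, while the discrete-time analyses in \cite{lossy,pequito} use bounds on the curvature of the costs and on Laplacian eigenvalues.

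The assertion needs a correction. The proof of \cite[Theorem~1]{source} treats distinct marginal costs as having distinct quantized values. In fact, agents whose marginal costs lie in one quantization cell exchange nothing. Exact optimality is therefore false in general, as the two-agent example in Section~\ref{sec_counter} shows. This obstruction is familiar in consensus \cite{ceragioli}. Doostmohammadian and Pequito \cite{pequito} recently noted it for a discrete-time allocation scheme. They bound the residual for smooth, strongly convex costs over a \textit{static} graph, and make no convergence claim for switching graphs.

\textbf{Contributions:} We prove the corrected theorem for strictly convex differentiable costs that admit an optimum, over a class of undirected networks that includes the switching model of \cite{source} (Remark~\ref{rem_model}). Specifically: (i) every solution with a feasible start stays feasible and converges, without any connectivity assumption; (ii) if the links of infinite total weight form a connected graph, the limit is optimal for strictly increasing link maps and obeys a sharp bound for the logarithmic quantizer; and (iii) for $n\geq3$, the exact claim of \cite{source} holds over all such networks and feasible starts if and only if the optimal multiplier is zero.

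The convergence proof uses one summation identity and the tangent-plane inequality. It needs no invariance principle, generalized gradient, classification of equilibria, eigenvalue bound, sorting of the agents, or estimate over time windows. Beyond elementary analysis, the only outside result is Filippov's existence theorem, which serves only to show that solutions exist.

Several ingredients are borrowed. The summation identity is standard and appears as \cite[Lemma~3]{source}; we rederive it in one line. The graph of links with infinite total weight is taken from Hendrickx and Tsitsiklis \cite{hendrickx}, and the use of Krasovskii solutions for quantized networks from \cite{ceragioli,frasca}. Studying excursions from a small ball around a limit point is also a known device. The closest instance is due to Goebel and Sanfelice \cite[Theorem~3.1]{goebel}, who assume that the Euclidean distance to each minimizer of the active mode is nonincreasing. Here that role is played by a \textit{linear} function, given by the gradient at the limit point. We have not found this step in earlier work.

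\textbf{Paper organization:} Section~\ref{sec_prob} sets out the assumptions, and Section~\ref{sec_dyn} gives the dynamics and its feasibility. Section~\ref{sec_conv} proves convergence. Section~\ref{sec_ex} shows that the correction is necessary and sharp, and Section~\ref{sec_conc} concludes.

\section{Problem Formulation} \label{sec_prob}
\subsection{Problem Statement}
In \eqref{eq_dra}, agent $i$ holds $x_i\in\mathbb{R}$, knows $f_i:\mathbb{R}\to\mathbb{R}$, and reports its marginal cost $\psi_i=f_i'(x_i)$ to its current neighbors. The feasible set is $\mc{S}_K=\{x:\mathbf{1}^\top x=K\}$, with $\mathbf{1}$ the vector of ones. The task is to show that the state remains in $\mc{S}_K$, that it converges, and to locate its limit. Table~\ref{tab_lit} lists the tools used for this and related problems.

\begin{table}[t]
\centering
\caption{Proof techniques in related work.}
\label{tab_lit}
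\scriptsize
\begin{tabular}{|c|c|c|}
\hline
Reference & Dynamics & Main tool\\ \hline
\cite{source,nodes} & nonlinear allocation & nonsmooth invariance principle\\ \hline
\cite{lossy,pequito} & discrete-time allocation & curvature and spectral bounds\\ \hline
\cite{hendrickx} & cut-balanced consensus & sorted partial sums\\ \hline
\cite{frasca} & quantized consensus & induction over cells\\ \hline
\cite{goebel} & switched steepest descent & distance to minimizers\\ \hline
this paper & nonlinear allocation & tangent-plane inequality\\ \hline
\end{tabular}
\end{table}

\subsection{Preliminary Definitions and Lemmas}
Throughout, the network is given by weights $W_{ij}(t)=W_{ji}(t)\geq0$ that are integrable on bounded time intervals. A zero weight means that the link is absent.

\begin{defn}[\cite{hendrickx}]
A link $(i,j)$ is \textit{persistent} if $\int_0^\infty W_{ij}(t)\,dt=\infty$. The persistent links form a graph $\mc{G}_\infty$ on $\{1,\dots,n\}$.
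\end{defn}

\begin{ass} \label{ass_net}
$\mc{G}_\infty$ is connected. Its diameter is denoted by $d$.
\end{ass}

\begin{ass} \label{ass_cost}
Each $f_i$ is strictly convex and differentiable, and \eqref{eq_dra} has a minimizer $x^*$.
\end{ass}

\begin{rem} \label{rem_model}
The network in \cite{source} switches among finitely many graphs with a minimum dwell time. Its union over each of a sequence of intervals $[t_k,t_k+l_k]$, with $t_k\to\infty$, contains a spanning tree. Some tree then occurs for infinitely many $k$, so each of its links is present for an infinite total time. Assumption~\ref{ass_net} follows if the nonzero weights are bounded away from zero, as they are when each graph has fixed weights. We take this bound, and the existence of $x^*$, to be implicit in \cite{source}. Section~\ref{sec_implicit} shows that neither can simply be dropped.
\end{rem}

By strict convexity and differentiability, each $f_i'$ is continuous and strictly increasing, and
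\begin{equation} \label{eq_tangent}
F(y)>F(z)+\nabla F(z)^\top(y-z)\qquad\text{for }y\neq z.
\end{equation}

\begin{lem} \label{lem_opt}
Under Assumption~\ref{ass_cost}, $\nabla F(x^*)=\psi^*\mathbf{1}$ for some $\psi^*\in\mathbb{R}$, the minimizer is unique, and the sets $\{x\in\mc{S}_K:F(x)\leq\gamma\}$ are compact.
\end{lem}
\begin{proof}
The derivative of $F$ at $x^*$ vanishes along $\mc{S}_K$, which gives the first claim. Uniqueness follows from \eqref{eq_tangent}. Hence $F-F(x^*)$ has a minimum $m>0$ on $\{x\in\mc{S}_K:\|x-x^*\|=1\}$. By convexity, $F(x)-F(x^*)\geq m\|x-x^*\|$ for feasible $x$ outside this sphere. The closed sets in question are therefore bounded.
\end{proof}

\section{The Allocation Dynamics} \label{sec_dyn}
We study $\dot x=H(t,x)$, where
\begin{equation} \label{eq_dyn}
H_i(t,x)=-\sum_{j=1}^n W_{ij}(t)\,g\big(q(\psi_i)-q(\psi_j)\big).
\end{equation}

\begin{ass} \label{ass_maps}
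The link map $q:\mathbb{R}\to\mathbb{R}$ is nondecreasing. The map $g:\mathbb{R}\to\mathbb{R}$ is odd, Borel measurable, and bounded on bounded sets. It has a positive lower bound on each compact subset of $(0,\infty)$.
\end{ass}

The dynamics of \cite{source} is the case
\begin{align*}
g(s)&=\sgn(s)\big(\eta_1|s|^{v_1}+\eta_2|s|^{v_2}\big),\\
q(s)&=q_\rho(s)=\sgn(s)\exp\big(\rho\,[\rho^{-1}\log|s|]\big),
\end{align*}
with $\eta_1,\eta_2,\rho>0$, $0<v_1<1<v_2$, $q_\rho(0)=0$, and $[\cdot]$ the nearest integer. The quantizer takes a different constant value on each of the \textit{cells} $\pm(e^{(k-1/2)\rho},e^{(k+1/2)\rho})$, $k\in\mathbb{Z}$. Assumption~\ref{ass_maps} also allows $g$ to be a saturation, the sign function, or $q_\rho$ itself.

Since $H$ may be discontinuous, a \textit{solution} means a Krasovskii solution. This is a locally absolutely continuous curve that satisfies, for almost every $t$,
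\begin{equation} \label{eq_kras}
\dot x(t)\in\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{H(t,y):\|y-x(t)\|<\delta\},
\end{equation}
where $\overline{\mathrm{co}}$ is the closed convex hull. Classical, Carath\'eodory, and Filippov solutions are all of this kind. Local solutions exist by Filippov's theorem \cite[\S7, Theorem~8]{filippov}: if a measurable right-hand side is locally bounded by an integrable function of time, then a Filippov solution starts from every initial state.

Statements about $\dot x(t)$ below refer to the times at which \eqref{eq_kras} holds. Half-spaces are closed and convex, so at each such time, for all $p\in\mathbb{R}^n$ and $c\in\mathbb{R}$,
\begin{equation} \label{eq_half}
p^\top H(t,\cdot)\leq c\text{ near }x(t)\ \Longrightarrow\ p^\top\dot x(t)\leq c.
\end{equation}
The summand in \eqref{eq_dyn} changes sign when $i$ and $j$ are swapped. Pairing the two terms of each link gives
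\begin{equation} \label{eq_pair}
p^\top H(t,x)=-\!\!\sum_{i,j:\,p_i>p_j}\!\!W_{ij}(t)(p_i-p_j)\,g\big(q(\psi_i)-q(\psi_j)\big).
\end{equation}

\begin{lem}[Frozen gradient] \label{lem_frozen}
Let Assumptions~\ref{ass_cost} and~\ref{ass_maps} hold, let $z\in\mathbb{R}^n$, and put $p=\nabla F(z)$. There is an open neighborhood $U_z$ of $z$ on which every summand in \eqref{eq_pair} is nonnegative, for all $t$. Hence $p^\top\dot x(t)\leq0$ whenever a solution has $x(t)\in U_z$.
\end{lem}
\begin{proof}
Let $U_z$ be the set of $x$ such that $\psi_i>\psi_j$ for all pairs with $p_i>p_j$. It is open and contains $z$. On $U_z$ these pairs have $q(\psi_i)-q(\psi_j)\geq0$, and $g\geq0$ on $[0,\infty)$. The last claim follows from \eqref{eq_half}.
\end{proof}

\begin{lem}[Feasibility and descent] \label{lem_feas}
Under Assumptions~\ref{ass_cost} and~\ref{ass_maps}, a solution with $x(0)\in\mc{S}_K$ has nonincreasing cost, stays in a compact subset of $\mc{S}_K$, and extends to $[0,\infty)$.
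\end{lem}
\begin{proof}
For $p=\pm\mathbf{1}$ the sum in \eqref{eq_pair} is empty, so $\mathbf{1}^\top\dot x=0$ by \eqref{eq_half}. Since $F$ is $C^1$, the function $F(x(t))$ is locally absolutely continuous. Its derivative $\nabla F(x(t))^\top\dot x(t)$ is nonpositive, by Lemma~\ref{lem_frozen} with $z=x(t)$. Lemma~\ref{lem_opt} now confines the solution to a compact set. There $\|\dot x\|\leq C\sum_{i,j}W_{ij}(t)$ for a constant $C$. The solution thus has a limit at any finite end time, from which it can be continued.
\end{proof}

From now on, solutions are taken on $[0,\infty)$.

\section{Convergence Analysis} \label{sec_conv}
We first show that the limit exists and describe it link by link. Connectivity enters only afterwards.

\begin{theorem} \label{thm_limit}
Under Assumptions~\ref{ass_cost} and~\ref{ass_maps}, every solution with $x(0)\in\mc{S}_K$ converges to a point $\bar x\in\mc{S}_K$. For each persistent link $(i,j)$, the map $q$ is constant on the (possibly empty) open interval between $f_i'(\bar x_i)$ and $f_j'(\bar x_j)$.
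\end{theorem}
\begin{proof}
By Lemma~\ref{lem_feas}, $x(\tau_k)\to\bar x\in\mc{S}_K$ along some sequence $\tau_k\to\infty$, and $F(x(t))$ decreases to $F(\bar x)$. Put $p=\nabla F(\bar x)$.

\textit{Convergence.} Suppose that $x(t)\not\to\bar x$. Then there is a closed ball $B\subset U_{\bar x}$, centered at $\bar x$ and of positive radius, such that $x(t)\notin B$ at arbitrarily late times. For large $k$, let $s_k$ be the last time before $\tau_k$ at which $x(t)$ is on the boundary of $B$. Then $s_k\to\infty$ and $x(t)\in B$ on $[s_k,\tau_k]$, so Lemma~\ref{lem_frozen} gives
\[
p^\top x(s_k)\geq p^\top x(\tau_k).
\]
An accumulation point $y$ of the sequence $x(s_k)$ therefore satisfies
\[
y\neq\bar x,\qquad F(y)=F(\bar x),\qquad p^\top(y-\bar x)\geq0.
\]
This contradicts \eqref{eq_tangent}.

\textit{The limit.} Suppose that $p_i>a>b>p_j$ and $q(a)>q(b)$. On a small ball in $U_{\bar x}$ centered at $\bar x$, the difference $q(\psi_i)-q(\psi_j)$ is bounded and is at least $q(a)-q(b)$. Hence $g(q(\psi_i)-q(\psi_j))\geq c$ there, for some $c>0$. Keeping only this summand in \eqref{eq_pair} and using \eqref{eq_half}, we get
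\[
p^\top\dot x(t)\leq-c\,(p_i-p_j)\,W_{ij}(t)
\]
for almost all large $t$. Since $p^\top x(t)$ converges, $W_{ij}$ has a finite integral. So $(i,j)$ is not persistent.
\end{proof}

The next statement is the corrected form of \cite[Theorem~2]{source}.

\begin{theorem} \label{thm_main}
Under Assumptions~\ref{ass_net}--\ref{ass_maps}, every solution with $x(0)\in\mc{S}_K$ is feasible at all times and converges to a point $\bar x$ with the following properties.
\begin{enumerate}
\item[(a)] If $q$ is strictly increasing, then $\bar x=x^*$.
\item[(b)] If $q=q_\rho$, then for every $i$,
\begin{equation} \label{eq_bound}
f_i'(\bar x_i)=\theta_i\psi^*\quad\text{with}\quad e^{-d\rho}\leq\theta_i\leq e^{d\rho}.
\end{equation}
In particular, $\bar x=x^*$ if $\psi^*=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem_feas} and Theorem~\ref{thm_limit} give feasibility and convergence. Put $p=\nabla F(\bar x)$. Since $\bar x$ and $x^*$ have the same sum and each $f_j'$ is increasing,
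\begin{equation} \label{eq_between}
\min_j p_j\leq\psi^*\leq\max_j p_j.
\end{equation}

(a) Theorem~\ref{thm_limit} gives $p_i=p_j$ across each persistent link. By connectivity and \eqref{eq_between}, $p=\psi^*\mathbf{1}$. Each $f_i'$ is injective, so $\bar x=x^*$.

(b) A nonempty open interval on which $q_\rho$ is constant lies in one cell. Across a persistent link we thus have $p_j=\theta p_i$ with $e^{-\rho}\leq\theta\leq e^{\rho}$. Fix $i$. Every agent is at most $d$ persistent links from $i$, so every $p_j$ lies in the interval $\{\theta p_i:e^{-d\rho}\leq\theta\leq e^{d\rho}\}$. By \eqref{eq_between}, so does $\psi^*$. This is \eqref{eq_bound}.
\end{proof}

Part (a) covers the unquantized dynamics of \cite{source}, including its saturated and sign-based variants. In part (b), $d\leq n-1$ and each $f_i'$ has a continuous inverse. Hence $\bar x\to x^*$ as $\rho\to0$, uniformly over feasible initial states and networks satisfying Assumption~\ref{ass_net}.

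\begin{rem} \label{rem_refine}
Under the same assumptions, exact optimality returns if the quantizer is refined over time, however slowly. Let $q=q_{\rho(t)}$, where $\rho(t)>0$ is bounded, measurable, and tends to $0$. These maps are nondecreasing and locally bounded uniformly in $t$. So Lemmas~\ref{lem_frozen} and~\ref{lem_feas} and the convergence step of Theorem~\ref{thm_limit} are unchanged. Also $q_{\rho(t)}(s)\to s$ uniformly on bounded sets. If $p_i>p_j$, then near $\bar x$ and for large $t$, the difference $q(\psi_i)-q(\psi_j)$ lies between $(p_i-p_j)/2$ and $2(p_i-p_j)$. The second step of the proof then shows that $(i,j)$ is not persistent. Thus $\bar x=x^*$, as in (a).
\end{rem}

\section{Examples} \label{sec_ex}
\subsection{A Counterexample to Exact Optimality} \label{sec_counter}
Take the dynamics of \cite{source} with $n=K=2$, $f_i(s)=s^2/2$, and $W_{12}\equiv1$. Then $x^*=(1,1)$. Start from
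\[
x(0)=(1+\varepsilon,\,1-\varepsilon),\qquad0<\varepsilon<1-e^{-\rho/2}.
\]
Both marginal costs lie in the cell $(e^{-\rho/2},e^{\rho/2})$, so $H$ vanishes near $x(0)$. The only solution is constant, and it is not optimal. All hypotheses of \cite[Theorem~2]{source} hold in this example, for every $\rho>0$.

\subsection{Sharpness over Switching Sparse Networks}
Fix a connected graph $\mc{G}$. Switch on its links one at a time in cyclic order, each with unit weight for unit time. This network fits the model of \cite{source}, and $\mc{G}_\infty=\mc{G}$. For it, Theorem~\ref{thm_limit} describes exactly the set of possible limits.

\begin{prop} \label{prop_sharp}
Consider this network under Assumptions~\ref{ass_cost} and~\ref{ass_maps}, and let $z\in\mc{S}_K$. Suppose that, for each link $(i,j)$ of $\mc{G}$, the map $q$ is constant on the open interval $I_{ij}$ between $f_i'(z_i)$ and $f_j'(z_j)$. Then $x(t)\equiv z$ is a solution.
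\end{prop}
\begin{proof}
Let $(i,j)$ be the link that is active at time $t$. If $I_{ij}$ is empty, then $H(t,z)=0$. Otherwise $H(t,\cdot)$ vanishes on the open set $\{x:\psi_i,\psi_j\in I_{ij}\}$, whose closure contains $z$. In both cases the set in \eqref{eq_kras} contains $0$.
\end{proof}

Now let $q=q_\rho$, and let $\mc{G}$ be the path $1,2,\dots,n$, so that $d=n-1$.

\textit{The factor in \eqref{eq_bound} cannot be reduced.} Take $f_i(s)=s^2/(2c_i)$ with $c_i>0$. Put $z_i=c_ie^{(i-1/2)\rho}$ and $K=\sum_iz_i$. Neighboring marginal costs are the two ends of a cell, so $z$ is a limit by Proposition~\ref{prop_sharp}. Let $c_1\to\infty$ with the other $c_i$ fixed. Then $\psi^*=K/\sum_ic_i\to e^{\rho/2}$, and hence $f_n'(z_n)/\psi^*\to e^{d\rho}$.\footnote{With $n\geq3$, the limiting marginal costs here do not share one closed cell. The same construction works for a uniform quantizer with $f_i(s)=s^2/2$ and $g(s)=s$. Thus the one-cell conclusion stated for consensus in \cite[Theorem~1]{frasca} does not hold for all switching networks with connected $\mc{G}_\infty$.}

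\textit{For $n\geq3$, exactness requires $\psi^*=0$.} Take any costs satisfying Assumption~\ref{ass_cost} with $\psi^*\neq0$. Then $q_\rho$ is constant on a short open interval on each side of $\psi^*$. Obtain $z$ from $x^*$ by moving a small amount of resource from agent $1$ to agent $n$. These two agents are not neighbors, so Proposition~\ref{prop_sharp} applies, and $z\neq x^*$ is a limit. Together with Theorem~\ref{thm_main}(b), this proves claim (iii) of the introduction.

\subsection{The Implicit Hypotheses} \label{sec_implicit}
Strict convexity alone does not give a minimizer. For $f_1(s)=e^s$, $f_2(s)=e^{-s}$, and $K=0$, the cost on $\mc{S}_K$ is $2e^{x_1}$.

Nor is it enough for links to be present with positive weights. Take $n=2$, $W_{12}(t)=\varepsilon e^{-t}$, and a feasible $x(0)\neq x^*$. By the speed bound in the proof of Lemma~\ref{lem_feas}, the total distance traveled is $O(\varepsilon)$. For small $\varepsilon$ the solution stays away from $x^*$, even without quantization.

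\section{Conclusion} \label{sec_conc}
For strictly convex differentiable costs with an optimum and symmetric link weights, one linear function, given by the gradient at a limit point, proves both that the allocation dynamics converges and where it can stop. When the persistent links form a connected graph, this yields exact optimality for strictly increasing link maps and the sharp bound \eqref{eq_bound} for logarithmic quantization. The argument gives no convergence rate, since Assumption~\ref{ass_net} allows the network to be idle for arbitrarily long periods. Whether the same idea simplifies the analysis of delayed or discrete-time exchanges is left for future work.

\end{document}
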